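\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand\ls{\underline{\sigma}}
\newcommand\us{\overline{\sigma}}
\newcommand\lmu{\underline{\mu}}
\newcommand\umu{\overline{\mu}}
\newcommand\cC{\mathcal{C}}
\newcommand\cF{\mathcal{F}}
\newcommand\cG{\mathcal{G}}
\newcommand\cI{\mathcal{I}}
\newcommand\cN{\mathcal{N}}
\newcommand\R{\mathbb{R}}
\newcommand\ip[2]{\langle #1,#2\rangle}

\begin{document}

\title{Exact asymptotic min-max risk for linear regression\\ under model uncertainty of limited entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear regression with an unobserved bounded mean sequence and G-normal errors, whose volatility varies in $[\ls,\us]$ and may react to the past. No block structure is imposed. The mean sequence is only known to lie in a given list of at most $e^H$ candidates, and it may be selected after all $T$ covariates have been seen. For i.i.d.\ bounded standardized covariates and a bounded parameter $\beta$, we consider the min-max root mean squared error for $a^\top\beta$, in the worst case over lists. It tends to zero if and only if $H=o(T)$. For $\sqrt T\ll H\ll T$ it is asymptotic to $\us|a|H/T$ when $\ls=\us$, and to $\us\Gamma(a)H/T$ whenever $\ls<\us$. The norm $\Gamma$ is given by a variational formula, does not depend on $\ls$, and can exceed the Euclidean norm by any factor. Thus an arbitrarily small variance uncertainty can multiply the cost of mean uncertainty. We also obtain an exact value where consistency fails. For one standard normal covariate, known variance $\sigma^2$, means of unrestricted size and a bounded parameter interval containing $[-\sigma/2,\sigma/2]$, the error for $H=hT$ converges to $\sigma(e^h-1)$ when $0<h<\log(3/2)$.
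\end{abstract}

\section{Introduction}\label{sec:intro}

Robust statistics began with an exact answer. For a given amount of contamination, Huber \cite{Huber} found the least favorable distribution and the smallest loss that an estimator can guarantee. A result of this kind shows which departures from a model do the damage, and this is often invisible in a rate of convergence.

The theory of sublinear expectation \cite{Peng} describes departures of another type, in which every observation may have its own mean and variance. Yang and Yao \cite{YY} brought it to regression through the model
\begin{equation}\label{eq:model}
 Y_t=\beta^\top X_t+\eta_t+\varepsilon_t,\qquad 1\le t\le T.
\end{equation}
The term $\eta_t\in[\lmu,\umu]$ stands for missing covariates, and $\varepsilon_t$ is G-normal with variance interval $[\ls^2,\us^2]$. They asked whether $\beta$ remains consistently estimable when the two uncertainties act together. Their estimators are designed for normal data whose mean and variance are constant over long blocks, and they left other data generation processes for future work.

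Long blocks are one way of saying that the mean sequence has a short description. In this paper we keep only that property. The sequence $\eta$ belongs to a list of at most $e^H$ candidates, and we call $H$ the \emph{entropy}. The choice from the list may depend on the whole design, as it must if the missing covariates are confounders. The errors may follow any of the laws behind the G-normal distribution. What is the exact cost of the entropy $H$, and does variance uncertainty change it?

The main result, Theorem~\ref{th:main}, answers both questions for i.i.d.\ bounded standardized covariates and bounded $\beta$. Let $R_T(H)$ be the min-max root mean squared error for $a^\top\beta$, in the worst case over lists. Then $R_T(H)\to0$ exactly when $H=o(T)$, and mean uncertainty is asymptotically free when $H=o(\sqrt T)$. For $\sqrt T\ll H\ll T$,
\begin{equation}\label{eq:headline}
 R_T(H)\sim \frac{\us H}{T}\times
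 \begin{cases} |a|, & \ls=\us,\\ \Gamma(a), & \ls<\us,\end{cases}
\end{equation}
where $\Gamma$ is the norm defined in \eqref{eq:Gamma}. For a convex function of the errors, the worst volatility is the constant $\us$. This fact underlies the min-max strategy of \cite{YY}, and it suggests that the two lines of \eqref{eq:headline} should agree. They differ whenever $a^\top X_1$ has a nonzero third moment. For a binary covariate with frequency $1\%$ and $\umu-\lmu\ge3.01\,\us$, any fixed gap between $\ls$ and $\us$ multiplies the asymptotic mean squared error by about $10.8$. The reason is that G-normal errors can imitate rare jumps of the mean, and normal errors cannot.

A second result, Theorem~\ref{th:positive}, treats entropy proportional to $T$. It assumes one standard normal covariate, known variance $\sigma^2$, no bound on the means, and a bounded parameter interval containing $[-\sigma/2,\sigma/2]$. Then $R_T(hT)\to\sigma(e^h-1)$ for $0<h<\log(3/2)$.

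Earlier work on regression under sublinear expectation treats finite families of distributions \cite{Lin16,Lin17} or consecutive groups \cite{YY,LY}. Li and Yang \cite{LY} prove asymptotic normality for i.i.d.\ covariates independent of the group means, and name the use of the full nonlinear framework as an open direction. The closest results come from semiparametric statistics. An error of order $T^{-1/2}+\text{complexity}/T$ is known for a coefficient in sparse regression \cite{CG}. Gu, Yin, Cai and Fan \cite{GYCF} establish this order, with a matching lower bound, for partially linear models with general nuisance classes; see also \cite{Gu,HS}. The order in \eqref{eq:headline} is therefore the expected one. What is new is the exact risk and the interaction of the two uncertainties, which bounds up to constants cannot detect. An entropy bound on a confounder is used in \cite{JWK} to bound discrete causal effects. There it restricts the law of a single latent variable, and here it restricts a whole sequence.

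Several of our tools are borrowed. The lower bounds use Wyner's soft covering \cite{Wyner,Cuff}, the embedding of Bass \cite{Bass}, and an entropy duality in the manner of \cite{BG}. The upper bounds use description length penalties \cite{BC} and a trigonometric score as in \cite{CJ}. The proof of Theorem~\ref{th:positive} uses a form of stochastic localization \cite{Eldan}.

Section~\ref{sec:minmax} states the model and the two main theorems. Section~\ref{sec:est} constructs the estimators, Section~\ref{sec:app} gives two applications, and Section~\ref{sec:con} concludes. Auxiliary results are collected in Appendix~\ref{sec:prelim} and the proofs in Appendix~\ref{sec:proofs}.

\section{Min-max regression under distribution uncertainty}\label{sec:minmax}

Fix $0<\ls\le\us$, a radius $b>0$ and a vector $a\in\R^q\setminus\{0\}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm, and $X$ for the $T\times q$ design matrix. A \emph{list} is a nonempty finite set $\cC\subset[\lmu,\umu]^T$.

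\begin{description}
\item[Data generation process:] A \emph{scenario} is a filtered probability space with a Brownian motion $(B_s)_{0\le s\le T}$, a progressively measurable process $\theta$ with values in $[\ls,\us]$, and an $\cF_0$-measurable pair $(X,\eta)$. The rows $X_1,\dots,X_T$ are i.i.d.\ with a fixed law, $\eta$ takes values in $\cC$, and the joint law of $(X,\eta)$ is otherwise arbitrary. We observe $(X,Y)$, where $Y$ is given by \eqref{eq:model} with $|\beta|\le b$ and
\[
 \varepsilon_t=\int_{t-1}^t\theta_s\,dB_s .
\]
\end{description}

Let $\mathbb E_\cC$ be the supremum of the expectations over all scenarios. It is a sublinear expectation under which the errors are independent and G-normal in the sense of \cite{Peng}. The volatility may depend on the design, on $\eta$ and on past errors, and its entropy is not restricted. Define
\begin{equation}\label{eq:risk}
 R_T(H)^2=\sup_{\#\cC\le e^H}\ \inf_{\hat\lambda}\ \sup_{|\beta|\le b}\
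 \mathbb E_\cC\big[(\hat\lambda-a^\top\beta)^2\big].
\end{equation}
The estimator $\hat\lambda=\hat\lambda(X,Y)$ may use the list, the law of $X_1$ and the bounds of the model.

\begin{assumption}\label{ass}
The vector $X_1$ is bounded, with mean zero and identity covariance, and $-\infty<\lmu<\umu<\infty$.
\end{assumption}

Put $M=(\umu-\lmu)/\us$. Let $\cI$ be the set of bounded measurable functions $f$ such that
\begin{equation}\label{eq:subg}
 E e^{uf(X_1)}\le e^{u^2/2}\qquad\text{for } |u|\le M .
\end{equation}
These functions will serve as instruments. Write $a_f=E[f(X_1)X_1]$ and set
\begin{equation}\label{eq:Gamma}
 \Gamma(a)=\inf\{\tau>0:\ a=\tau a_f\text{ for some }f\in\cI\}.
\end{equation}

\begin{lemma}\label{lem:norm}
Under Assumption~\ref{ass}, $\Gamma$ is a norm with dual norm $\gamma(v)=\sup_{f\in\cI}v^\top a_f$. We have $\Gamma(a)\ge|a|$, with equality if and only if $f(x)=a^\top x/|a|$ satisfies \eqref{eq:subg}. In particular, the inequality is strict if $E(a^\top X_1)^3\ne0$.
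\end{lemma}

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass} hold. Let $T\to\infty$ and $H=H_T\ge0$, with all other parameters fixed.
\begin{enumerate}
\item[(i)] $R_T(H)\asymp T^{-1/2}+\min(H/T,1)$. Hence $R_T(H)\to0$ if and only if $H=o(T)$.
\item[(ii)] If $H=o(\sqrt T)$, then $R_T(H)\sim\us|a|/\sqrt T$.
\item[(iii)] If $H/\sqrt T\to\infty$ and $H/T\to0$, then
\[
 \lim_{T\to\infty}\frac{T}{H}R_T(H)=
 \begin{cases}\us\,|a|,&\text{if }\ls=\us,\\ \us\,\Gamma(a),&\text{if }\ls<\us.\end{cases}
\]
\end{enumerate}
\end{theorem}

The upper bounds hold for every list. The lower bounds in (iii) are attained by lists of independently drawn random sequences, and a particular structured list may be easier.

By (i), an error remains in the limit when $H$ is proportional to $T$. In the Gaussian case it has a closed form. The next theorem does not use Assumption~\ref{ass}.

\begin{theorem}\label{th:positive}
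Let $q=1$, $a=1$, $X_1\sim\cN(0,1)$, $\ls=\us=\sigma$ and $b\ge\sigma/2$. Allow the lists in \eqref{eq:risk} to be arbitrary finite subsets of $\R^T$. Then for $0<h<\log(3/2)$,
\[
 \lim_{T\to\infty}R_T(hT)=\sigma(e^h-1).
\]
\end{theorem}

These three results are proved in Appendices~\ref{pf:norm}, \ref{pf:main} and \ref{pf:positive}.

\section{Optimal estimation under distribution uncertainty}\label{sec:est}

\subsection{Penalized least squares}

Let $\ell:\cC\to[0,\infty)$ be a description length, that is, $\sum_{c\in\cC}e^{-\ell(c)}\le1$. The choice $\ell\equiv H$ is allowed when $\#\cC\le e^H$. Define
\begin{equation}\label{eq:pls}
 (\check\beta,\check\eta)\in\arg\min_{\beta'\in\R^q,\ c\in\cC}
 \big\{|Y-X\beta'-c|^2+5\us^2\ell(c)\big\},
\end{equation}
except that $\check\beta=0$ if $X^\top X$ has an eigenvalue below $T/2$. This estimator has the optimal order, and it adapts to the description length of the true sequence.

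\begin{theorem}\label{th:pls}
Under Assumption~\ref{ass} there are constants $c_0,C>0$ with the following property. If $T$ is large and $\max\ell\le c_0T$, then uniformly over lists, scenarios and $|\beta|\le b$,
\[
 \|\check\beta-\beta\|_4\le \frac{C}{\sqrt T}+\frac{C\|\ell(\eta)\|_4}{T},\qquad
 \|a^\top(\check\beta-\beta)\|_2\le\frac{\us|a|+o(1)}{\sqrt T}+\frac{C\|\ell(\eta)\|_4}{T}.
\]
This remains true if $\cF_0$-measurable terms $r_t$ with $|r_t|\le(\umu-\lmu)/T$ are added to \eqref{eq:model}.
\end{theorem}

\subsection{A correction that attains the exact risk}\label{ssec:corr}

Here $\us=1$ and $h=H/T$. A \emph{prior} is a finite mixture of pairs consisting of a value of $\beta$ and a scenario. We regard it as one scenario in which $\beta$ is $\cF_0$-measurable. By the minimax theorem it will be enough to find a good estimator for each prior, so the construction may use conditional laws under the prior. It depends on a bounded instrument $f$ and a score $\psi$.

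\medskip\noindent\textbf{Step 1. A pilot estimator.}
Let $n=\lceil Th^{1/4}\rceil$. Compute \eqref{eq:pls} from the first $n$ observations with $\ell\equiv H$. Let $\tilde\beta$ be the point of $T^{-1}\mathbb Z^q\cap\{|\cdot|\le b\}$ nearest to the result. For $t>n$ the residual is
\[
 \tilde Y_t=Y_t-\tilde\beta^\top X_t=V_t+\varepsilon_t,\qquad V_t=\eta_t+(\beta-\tilde\beta)^\top X_t .
\]

\noindent\textbf{Step 2. Surrogate responses.}
With an independent Brownian motion $B'$, complete the error to
\begin{equation}\label{eq:Z}
 Z_t=\varepsilon_t+\int_{t-1}^t\sqrt{1-\theta_s^2}\,dB'_s .
\end{equation}
For $t=n+1,\dots,T$ in turn, let $\cG_t=\sigma(\tilde\beta,(X_i,S_i)_{n<i<t})$. Using fresh randomness, draw $S_t$ from the conditional law of $V_t+Z_t$ given $(X,\cG_t,\tilde Y_t)$. Although $V_t+Z_t$ is not observed, this draw needs only the data and the prior.

\medskip\noindent\textbf{Step 3. The correction.}
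Put
\[
 m_t=E[\eta_t\mid\cG_t],\qquad f_t=f(X_t)-E[f(X_t)\mid\cG_t],\qquad v_t=\operatorname{Var}(V_t\mid\cG_t).
\]
Let $k_t$ be the Kullback--Leibler divergence of the law of $X_t$ given $\cG_t$ from the law of $X_1$. With $\chi_t=\mathbf 1\{v_t+k_t\le\sqrt h\}$, define
\begin{equation}\label{eq:est}
 \hat\lambda_f=a_f^\top\tilde\beta+\frac1{T-n}\sum_{t>n}\chi_tf_t\,\psi(\tilde Y_t-m_t).
\end{equation}

Two observations explain this construction.
\begin{enumerate}
\item[(i)] The volatility can encode future covariates in past responses, so $X_t$ may be predictable from the observed past. The surrogates keep the conditional mean of the residuals and erase most of this information.
\item[(ii)] A mean sequence uses entropy to correlate with the design, and also to remain unpredictable from past responses. A single exponential martingale charges both to the same budget $H$.
\end{enumerate}

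\begin{theorem}\label{th:bayes}
Let Assumption~\ref{ass} hold, with $\us=1$, $H/\sqrt T\to\infty$ and $h\to0$. Suppose that either
\begin{enumerate}
\item[(a)] $f\in\cI$ and $\psi(y)=y$; or
\item[(b)] $\ls=1$, $\omega>0$, $f$ is bounded, $Ee^{uf(X_1)}\le e^{u^2/2}$ for $|u|\le1/\omega$, and $\psi(y)=e^{\omega^2/2}\sin(\omega y)/\omega$.
\end{enumerate}
Then for every sequence of lists with $\#\cC\le e^H$ and every sequence of priors,
\[
 |\hat\lambda_f-a_f^\top\beta|\le h+o_P(h).
\]
\end{theorem}

The two cases produce the two constants of Theorem~\ref{th:main}. With known variance, the bounded score in (b) limits the influence of a jump in the mean, and the inequality in \eqref{eq:subg} is needed only near $u=0$. The proofs of Theorems~\ref{th:pls} and \ref{th:bayes} are in Appendices~\ref{pf:pls} and \ref{pf:bayes}.

\section{Applications}\label{sec:app}

\subsection{Regression on a rare event}

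Let $X_t=(A_t-p)/\sqrt{p(1-p)}$, where $A_t$ is Bernoulli with parameter $0<p<1/2$. Put $L=\log((1-p)/p)$. The Kearns--Saul inequality \cite{KS,BK} states that
\[
 Ee^{u(A_1-p)}\le\exp\{(1-2p)u^2/(4L)\},\qquad u\in\R,
\]
and substitution shows that equality holds at $u=2L$. Every centered function of $X_1$ is a multiple of $X_1$. Therefore
\[
 \Gamma(1)^2=\frac{1-2p}{2p(1-p)L}\qquad\text{whenever } M^2\ge2(1-2p)L .
\]
In the range $\sqrt T\ll H\ll T$, this is the factor by which variance uncertainty multiplies the min-max mean squared error. It is about $10.8$ for $p=0.01$ and $M\ge3.01$. It tends to infinity if $p\to0$ and $M$ satisfies the displayed condition. For $p=1/2$, the bound $\cosh u\le e^{u^2/2}$ gives $\Gamma(1)=1$, so a balanced design pays no such factor.

\subsection{Regression with unknown groups}

Suppose that $\eta$ is constant on at most $K$ consecutive groups, as in \cite{YY,LY}, with $K\log T=o(T)$. Round the levels to a grid of $T+1$ equally spaced points in $[\lmu,\umu]$. At most $(T+1)^{2k}$ rounded sequences have exactly $k$ groups, so $\ell=3k\log(T+1)$ is a description length. Under Assumption~\ref{ass}, Theorem~\ref{th:pls} gives
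\[
 \|a^\top(\check\beta-\beta)\|_2\le\frac{\us|a|+o(1)}{\sqrt T}+\frac{CK\log T}{T}.
\]
The groups may have any lengths, their positions and levels may depend on the design, and the errors may be G-normal. The classical min-max risk is attained when $K\log T=o(\sqrt T)$. The trend designs used in the experiments of \cite{YY} are not covered, since our covariates are i.i.d.

\section{Conclusion}\label{sec:con}

We replaced the block structure of the distribution-uncertain regression model by a bound $H$ on the entropy of the mean sequence. For i.i.d.\ bounded covariates, we found the threshold for consistency, and the exact worst-case risk for $H\ll\sqrt T$ and for $\sqrt T\ll H\ll T$. In the second range, the G-normal model can be much harder than the normal model with the upper variance.

Several questions remain open. We have not found the constant for $H\asymp\sqrt T$, or the limit in Theorem~\ref{th:positive} for larger $h$ or uncertain variance. The estimators attaining the constants in Theorems~\ref{th:main}(iii) and \ref{th:positive} come from the minimax theorem, and we give no efficient algorithm for them.

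\appendix

\section{Preliminaries from sublinear expectation and information theory}\label{sec:prelim}

In both appendices we rescale so that $\us=1$, and then $M=\umu-\lmu$. The letter $C$ denotes constants that do not depend on $T$, the list or the scenario. Mutual information is written $I(\cdot\,;\cdot)$.

\subsection{Laws behind the G-normal distribution}

Since $\theta\le1$, the exponential martingale gives, for every $\cF_0$-measurable $u\in\R^T$,
\begin{equation}\label{eq:noise}
 E[e^{\ip{u}{\varepsilon}}\mid\cF_0]\le e^{|u|^2/2}.
\end{equation}
The next lemma shows that a G-normal error can contain a rare jump. It is the only place where $\ls<\us$ is needed.

\begin{lemma}\label{lem:embed}
Let $\ls<s<1$ and $L<\infty$. There is $w_0>0$ with the following property. If $|A|\le L$, $EA=0$, $EA^2\le w_0$, and $Z\sim\cN(0,1)$ is independent of $A$, then $A+sZ$ has the law of $\int_0^1\theta\,dB$ for an adapted $\theta$ with values in $[\ls,1]$. The process $\theta$ depends measurably on the law of $A$.
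\end{lemma}

\begin{proof}
Let $F$ and $\Phi$ be the distribution functions of $A+sZ$ and $Z$, and let $\rho_F$ and $\rho$ be their hazard rates. The map $\Psi=F^{-1}\circ\Phi$ satisfies $|\Psi(z)-sz|\le L$ and $\Psi'(z)=\rho(z)/\rho_F(\Psi(z))$. The rate $\rho_F(y)$ is a weighted average of the values $s^{-1}\rho((y-A)/s)$, and $\rho$ is increasing. Hence
\[
 \frac{\rho(z)}{\rho(z+2L/s)}\le\frac{\Psi'(z)}s\le\frac{\rho(z)}{\rho(z-2L/s)} .
\]
Both bounds tend to one as $z\to\infty$. The same argument for $-A$ treats $z\to-\infty$. On compact sets, $\Psi'=\Phi'/(F'\circ\Psi)\to s$ uniformly as $EA^2\to0$. So $\ls\le\Psi'\le1$ everywhere if $w_0$ is small. As in \cite{Bass}, It\^o's formula gives $\Psi(B_1)=\int_0^1E[\Psi'(B_1)\mid B_u]\,dB_u$.
\end{proof}

\subsection{Soft covering}

The following is a version of the soft covering lemma \cite{Wyner,Cuff}.

\begin{lemma}\label{lem:cover}
For each $T$, let $J$ be a random element defined jointly with the design $X$, and let $U=U(J)\in\R^T$. Put $O=(X,U+sZ)$, where $s>0$ and $Z$ is an independent standard normal vector. Suppose that $(J,O)$ has density $e^{\imath}$ with respect to a product of two probability measures, and that $P(\imath\le H')\to1$, where $H'\ge0$ and $H-H'\to\infty$. Then there are a set of at most $e^H/2$ values of $U$, and a random $\eta$ in this set defined jointly with $X$, such that the laws of $(X,\eta+sZ)$ and $O$ are at total variation distance $o(1)$. Here $Z$ is independent of $(X,\eta)$.
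\end{lemma}

\begin{proof}
Let $N=\lfloor e^H/2\rfloor$ and $\tau=(H-H')/4$. The density of $(J,O)$ with respect to the product of its own marginals is $L=e^\imath/(p_1p_2)$, where $p_1,p_2$ are the marginal densities. Since $P(p_i\le e^{-\tau})\le e^{-\tau}$, we get $P(L>Ne^{-\tau})\to0$. Take copies $J^1,\dots,J^N$ of $J$, independent of each other and of $O$. Splitting $L$ at $Ne^{-\tau}$ and bounding the variance of the lower part gives
\[
 E\Big|\frac1N\sum_{i=1}^NL(J^i,O)-1\Big|\le2P(L>Ne^{-\tau})+e^{-\tau/2}\to0 .
\]
Fix $J^1,\dots,J^N$ for which this bound holds conditionally. Choose $i$ uniformly, put $\eta=U(J^i)$, and draw $X$ from its law given $J=J^i$. Then $(X,\eta+sZ)$ is within $o(1)$ of $O$ in total variation. In particular the law of $X$ is within $o(1)$ of the design law. Replace it by the design law, keeping the conditional law of $\eta$ given $X$. This changes the joint law by $o(1)$.
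\end{proof}

\subsection{Two standard facts}\label{ssec:facts}

\emph{The minimax theorem.} For a dominated family of laws and a bounded target, the min-max mean squared error equals the supremum of the Bayes risks over finitely supported priors. The same holds for the error probability of randomized tests. This follows from \cite{Sion}. Indeed, rules with values in a compact interval form a weakly compact convex subset of $L^2$ of a dominating probability, and each risk is convex and weakly lower semicontinuous on this set.

\emph{The likelihood formula} \cite[Chapters 7 and 16]{LS}. Let $dS_s=A_s\,ds+dB_s$, where $B$ is a vector Brownian motion, $\xi$ is measurable at time zero, $A$ is a nonanticipating functional of $(\xi,S)$, and $E\int|A_s|^2ds<\infty$. Put $\hat A_s=E[A_s\mid S_{[0,s]}]$. Then $S-\int\hat A\,ds$ is a Brownian motion in the filtration of $S$. The logarithm of the posterior density of $\xi$ at time $s$ relative to its prior, evaluated at $\xi$, equals
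\begin{equation}\label{eq:lik}
 \int_0^s\ip{A_u-\hat A_u}{dB_u}+\frac12\int_0^s|A_u-\hat A_u|^2du .
\end{equation}
Its expectation is $I(\xi;S_{[0,s]})$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:norm}}\label{pf:norm}

The set $\cI$ is convex and symmetric. Expanding \eqref{eq:subg} at zero gives $Ef=0$ and $Ef^2\le1$, so $|a_f|\le1$. By Hoeffding's lemma, $f(x)=v^\top x$ satisfies \eqref{eq:subg} for small $v$, and then $a_f=v$. Thus $\{a_f:f\in\cI\}$ is a symmetric convex neighborhood of zero inside the unit ball. Its gauge is $\Gamma$ and its support function is $\gamma$.

Let $|a|=1$. If $a^\top x$ satisfies \eqref{eq:subg}, then $\Gamma(a)=1$. Conversely, if $\Gamma(a)=1$, there are $f_k\in\cI$ with $E[f_k(X_1)a^\top X_1]\to1$. Then $f_k(X_1)\to a^\top X_1$ in $L^2$, and Fatou's lemma gives \eqref{eq:subg} for $a^\top x$. For a function of unit variance, \eqref{eq:subg} forces the third moment to vanish. \qed

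\subsection{Proof of Theorem~\ref{th:pls}}\label{pf:pls}

By Hoeffding's inequality and a union bound, the following hold on an event $\mathcal E\in\sigma(X)$ of probability at least $1-CT^{-4}$. The eigenvalues of $X^\top X$ are at least $T/2$, and
\begin{equation}\label{eq:design}
 |X^\top(c-c')|^2\le C|c-c'|^2\{\ell(c)+\ell(c')+\log T\}\qquad\text{for all }c,c'\in\cC .
\end{equation}
We always have $|\check\beta-\beta|\le C(1+|\varepsilon|/\sqrt T)$. By \eqref{eq:noise}, the complement of $\mathcal E$ therefore contributes $O(1/T)$ in $L^4$.

Work on $\mathcal E$. Let $\Pi$ be the projection orthogonal to the columns of $X$, and let $d=\check\eta-\eta$. Comparing $\check\eta$ with $\eta$ in \eqref{eq:pls} gives
\[
 |\Pi d|^2+5\ell(\check\eta)\le2\ip{\varepsilon+r}{\Pi d}+5\ell(\eta).
\]
Put
\[
 \xi=\log^+\sum_{c\in\cC}\exp\Big\{\tfrac12\ip{\varepsilon}{\Pi(c-\eta)}-\tfrac18|\Pi(c-\eta)|^2-\ell(c)\Big\}.
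\]
Then $Ee^\xi\le2$ by \eqref{eq:noise}, and $2\ip{\varepsilon}{\Pi d}\le\frac12|\Pi d|^2+4\ell(\check\eta)+4\xi$. Also $2\ip{r}{\Pi d}\le\frac14|\Pi d|^2+C$. Hence
\[
 \tfrac14|\Pi d|^2+\ell(\check\eta)\le5\ell(\eta)+4\xi+C .
\]
For small $c_0$ and large $T$, \eqref{eq:design} gives $|d-\Pi d|^2\le2|X^\top d|^2/T\le|d|^2/2$. So $|d|^2\le2|\Pi d|^2$, and a second use of \eqref{eq:design} gives $|X^\top d|\le C\{\ell(\eta)+\xi+\log T\}$. Finally,
\[
 \check\beta-\beta=(X^\top X)^{-1}X^\top\varepsilon+(X^\top X)^{-1}X^\top(r-d).
\]
On $\mathcal E$ the second term has $L^4$ norm at most $C(\|\ell(\eta)\|_4+\log T)/T$, and the first has $L^4$ norm at most $C/\sqrt T$. The inner product of the first term with $a$ has second moment at most $E[\mathbf 1_{\mathcal E}\,a^\top(X^\top X)^{-1}a]\sim|a|^2/T$. \qed

\subsection{Proof of Theorem~\ref{th:bayes}}\label{pf:bayes}

All sums run over $n<t\le T$. Put $\zeta=\beta-\tilde\beta$. Since $H/n\to0$ and $H\ge\sqrt n$ for large $T$, Theorem~\ref{th:pls} gives $\|\zeta\|_4\le Ch^{3/4}$. The variables $V_t$ are uniformly bounded.

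Enlarge the filtration by $B'$ and, at time $t$, by the randomness used for $S_t$. By L\'evy's theorem, $Z_t$ is standard normal and independent of $\cF_{t-1}$. The integral in \eqref{eq:Z} has mean zero given $(\cF_{t-1},\varepsilon_t)$, so the law from which $S_t$ is drawn has mean $\tilde Y_t$. We obtain
\begin{equation}\label{eq:sur}
 \operatorname{Law}(S_t\mid X,\cG_t)=\operatorname{Law}(V_t+Z_t\mid X,\cG_t),\qquad E[S_t\mid\cF_{t-1}]=V_t .
\end{equation}
Put $D_t=\eta_t-m_t$, $e_t=\zeta^\top X_t-E[\zeta^\top X_t\mid\cG_t]$ and
\begin{equation}\label{eq:dec}
 S'_t=S_t-E[V_t\mid\cG_t]=D_t+e_t+(S_t-V_t).
\end{equation}
We have $\sum Ee_t^2\le CTh^{3/2}=o(H)$. The variables $S_t-V_t$ are $\cF_t$-martingale differences with bounded second moments.

\medskip\noindent(i) \emph{The mean is nearly predictable.}
By \eqref{eq:sur} and Hoeffding's lemma, there is a constant $\kappa>0$ with $E[e^{uS_t'}\mid\cG_t]\le e^{u^2/(2\kappa)}$ for all $u$. So for each fixed $c\in\cC$,
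\[
 L(c)=\kappa\sum\big\{(c_t-m_t)S'_t-\tfrac12(c_t-m_t)^2\big\}
\]
satisfies $Ee^{L(c)}\le1$. Jensen's inequality gives $EL(\eta)\le\log\sum_cEe^{L(c)}\le H$. By \eqref{eq:dec},
\[
 EL(\eta)=\kappa\sum E[\tfrac12D_t^2+D_te_t]\ge\kappa\sum E[\tfrac14D_t^2-e_t^2].
\]
Therefore
\begin{equation}\label{eq:pred}
 \sum ED_t^2\le CH,\qquad \sum Ev_t=\sum E(D_t+e_t)^2\le CH .
\end{equation}

\noindent(ii) \emph{The covariates are nearly unpredictable.}
Let $I_t=I(X_{\ge t};\cG_t)$. Then $I_{T+1}=0$, and $I_{n+1}\le C\log T$ because $\tilde\beta$ lies in a grid. The chain rule and the independence of the rows give
\[
 I_{t+1}=I_t-I(X_t;\cG_t)+I(X_{>t};S_t\mid\cG_t,X_t).
\]
By \eqref{eq:sur}, data processing and the capacity bound for the Gaussian channel, the last term is at most
\[
 I(X;V_t+Z_t\mid\cG_t)\le I(V_t;V_t+Z_t\mid\cG_t)\le\tfrac12Ev_t .
\]
Since $Ek_t=I(X_t;\cG_t)$, summation and Markov's inequality yield
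\begin{equation}\label{eq:leak}
 \sum Ek_t\le CH,\qquad \sum E(1-\chi_t)\le CT\sqrt h .
\end{equation}

\noindent(iii) \emph{The bias.}
In case (a) let $\phi(y)=y$ and $M'=M$. In case (b) let $\phi(y)=\sin(\omega y)/\omega$ and $M'=1/\omega$. We claim that there is a deterministic $\rho_T\to0$ such that, on $\{\chi_t=1\}$,
\begin{equation}\label{eq:cgf}
 \log E[e^{uf_t+u'S'_t}\mid\cG_t]\le(\tfrac12+\rho_T)(u^2+u'^2),\qquad|u|\le M',\ |u'|\le M .
\end{equation}
By \eqref{eq:sur}, the left side is $u'^2/2+\Lambda_t(u,u')$, where $\Lambda_t$ is the conditional cumulant generating function of the bounded centered pair $(f_t,V_t-E[V_t\mid\cG_t])$. On $\{\chi_t=1\}$ we have $k_t,v_t\le\sqrt h$. By Pinsker's inequality, the conditional law of the pair is then within Wasserstein distance $Ch^{1/4}$ of the law of $(f(X_1),0)$. Hence the Hessian of $\Lambda_t(u,u')-\log Ee^{uf(X_1)}$ tends to zero uniformly on the rectangle. This function and its gradient vanish at the origin. Taylor's formula and the assumption on $f$ prove \eqref{eq:cgf}.

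For $c\in\cC$ we have $|c_t-m_t|\le M$ and $|\phi(c_t-m_t)|\le\min(M',|c_t-m_t|)$. By \eqref{eq:cgf}, each of the variables
\[
 L_\pm(c)=\sum\chi_t\big\{\pm\phi(c_t-m_t)f_t+(c_t-m_t)S'_t-(1+2\rho_T)(c_t-m_t)^2\big\}
\]
satisfies $Ee^{L_\pm(c)}\le1$. A union bound gives $L_\pm(\eta)\le H+O_P(1)$. Now insert \eqref{eq:dec}. The leading terms in $D_t^2$ cancel, and we get
\begin{align}
 \Big|\sum\chi_tf_t\phi(D_t)\Big|
 &\le H+O_P(1)+2\rho_T\sum D_t^2+\sum|D_te_t|+\Big|\sum\chi_tD_t(S_t-V_t)\Big|\notag\\
 &=H+o_P(H).\label{eq:key}
\end{align}
Here we used \eqref{eq:pred}, the Cauchy--Schwarz inequality, and the bound $O_P(\sqrt T)$ for the martingale.

\medskip\noindent(iv) \emph{The estimator.}
In both cases $E[\psi(\tilde Y_t-m_t)\mid\cF_{t-1}]=\phi(D_t+\zeta^\top X_t)$, and the conditional variance is bounded. The weight $\chi_tf_t$ is bounded and $\cF_{t-1}$-measurable. Also $|\phi(y+z)-\phi(y)-z|\le C|z|(|y|+|z|)$. With \eqref{eq:pred}, this gives
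\[
 \hat\lambda_f-a_f^\top\beta=\frac{\sum\chi_tf_t\phi(D_t)}{T-n}
 +\Big(\frac{\sum\chi_tf_tX_t}{T-n}-a_f\Big)^{\!\top}\zeta+O_P(T^{-1/2}+h^{5/4}).
\]
Pinsker's inequality gives $|f_t-f(X_t)|\le C\sqrt{k_t}$. By \eqref{eq:leak} and Chebyshev's inequality, the vector in parentheses is $O_P(\sqrt h)$, so the second term is $O_P(h^{5/4})$. Since $n=o(T)$ and $T^{-1/2}=o(h)$, the theorem follows from \eqref{eq:key}. \qed

\subsection{Proof of Theorem~\ref{th:main}}\label{pf:main}

\noindent\emph{Part (ii).}
The upper bound is Theorem~\ref{th:pls} with $\ell\equiv H$. For the lower bound, take a list with one element, $\theta\equiv1$ and $\beta=ua/|a|$. The Fisher information for $u$ is $T$. The van Trees inequality \cite{GL} with a fixed smooth prior on $[-b,b]$ gives, for every $H\ge0$,
\begin{equation}\label{eq:vt}
 R_T(H)^2\ge|a|^2/(T+C).
\end{equation}

\noindent\emph{Upper bound in (iii).}
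Let $\tau_0=\Gamma(a)$ if $\ls<1$ and $\tau_0=|a|$ if $\ls=1$, and fix $\tau>\tau_0$. In the first case choose $f\in\cI$ with $a=\tau a_f$. In the second case take $f(x)=a^\top x/\tau$. Its variance is below one, so condition (b) of Theorem~\ref{th:bayes} holds for large $\omega$. For any sequence of lists and priors we obtain $|\tau\hat\lambda_f-a^\top\beta|\le\tau h+o_P(h)$.

Project $\tau\hat\lambda_f$ onto the interval with center $a^\top\check\beta$ and radius $Ah$, where $A$ is a large constant and $\check\beta$ uses the full sample. If the interval contains $a^\top\beta$, the error does not increase and is at most $2Ah$. Otherwise it is at most $2|a^\top(\check\beta-\beta)|$. Since $\|\check\beta-\beta\|_4\le Ch$, the mean squared error is at most $(\tau^2+CA^{-2}+o(1))h^2$. Randomization can be removed by Jensen's inequality. Thus the Bayes risk is at most $(\tau_0^2+o(1))h^2$, uniformly over lists and priors.

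To obtain a dominated family, add independent $\cN(0,\varsigma^2)$ noise to each response. The new data follow our model with volatility $(\theta^2+\varsigma^2)^{1/2}$. This decreases $M$, so it does not increase $\Gamma$, and a known variance stays known. The preceding bound and the minimax theorem give $\limsup R_T(H)/h\le(1+\varsigma^2)^{1/2}\tau_0$. Let $\varsigma\to0$.

\medskip\noindent\emph{Lower bound in (iii) for $\ls=1$.}
We use the two-point bound. If scenarios with $\beta=\delta v$ and $\beta=-\delta v$ give laws of $(X,Y)$ at total variation distance $o(1)$, then every estimator has mean squared error at least $(1-o(1))\delta^2(a^\top v)^2$ under one of them.

Let $v=a/|a|$, $\delta=(1-2\epsilon)h$ with $\epsilon>0$ small, and $m=(\lmu+\umu)/2$. Let $W_t$ be i.i.d.\ and independent of $X$, with the law $\cN(0,\delta)$ conditioned on $[-M/4,M/4]$. The conditioning event has probability $\pi_\delta=1-o(\delta)$. For $\beta=\pm\delta v$ put
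\[
 U_t=m+A_t,\qquad A_t=W_t\mp\delta v^\top X_t .
\]
Then $U_t\in[\lmu,\umu]$ for large $T$. With independent standard normal $Z_t$, the response $\beta^\top X_t+U_t+Z_t=m+W_t+Z_t$ is the same for both signs.

Apply Lemma~\ref{lem:cover} with $J=U$ and $s=1$. As reference laws take $\cN(m,\delta)$ for $U_t$, the design law for $X_t$, and $\cN(m,1)$ for $U_t+Z_t$. Then $\imath$ is the sum of the independent terms
\[
 \frac{A_t^2-W_t^2}{2\delta}-\log\pi_\delta+A_tZ_t+\frac{A_t^2}2 .
\]
Each has mean $\delta+o(\delta)$ and bounded variance. Since $H/\sqrt T\to\infty$, the lemma applies with $H'=(1-\epsilon)H$. The union of the two resulting sets is a list of size at most $e^H$. Hence $\liminf R_T(H)/h\ge(1-2\epsilon)|a|$, and we let $\epsilon\to0$.

\medskip
For uncertain variance we first write the regression function as a combination of rare jumps. Densities and expectations in the next lemma refer to the law of $X_1$.

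\begin{lemma}\label{lem:dual}
Let $g(x)=v^\top x$ and $\epsilon>0$. There are finitely many $\nu_j>0$, numbers $u_j$ with $0<|u_j|<M$, and bounded probability densities $p_j$, $j\ge1$, such that
\begin{equation}\label{eq:atoms}
 g=\sum_j\nu_ju_j(p_j-1),\qquad
 \sum_j\nu_j\big\{E[p_j\log p_j]+\tfrac12u_j^2\big\}\le\gamma(v)+\epsilon .
\end{equation}
\end{lemma}

\begin{proof}
For a bounded centered function $g'$, let $N(g')$ be the infimum of the second sum over all such representations of $g'$. The functional $N$ is sublinear. A single term with small $u$, $p=1+ug'/\|g'\|_2$ and $\nu=\|g'\|_2/u^2$ shows that $N(g')\le\frac32\|g'\|_2$. By the Hahn--Banach and Riesz theorems, there is a centered $f\in L^2$ with $E[fg']\le N(g')$ for all $g'$, and with equality at $g$. In particular,
\[
 uE[fp]\le E[p\log p]+u^2/2
\]
for $0<|u|<M$ and every bounded density $p$. Let $f_k\to f$ in $L^2$ be conditional expectations of $f$ with respect to finite $\sigma$-fields. Taking $p$ proportional to $e^{uf_k}$ gives $\log Ee^{uf_k}\le u^2/2$. By continuity in $u$ we have $f_k\in\cI$. Therefore $N(g)=\lim E[f_kg]\le\gamma(v)$.
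\end{proof}

\noindent\emph{Lower bound in (iii) for $\ls<1$.}
By Lemma~\ref{lem:norm} there is $v$ with $\gamma(v)=1$ and $a^\top v=\Gamma(a)$. Fix $s\in(\ls,1)$ and a representation \eqref{eq:atoms}, and put $\delta=s^2h/(1+3\epsilon)$.

Given $X$, draw independent labels $J_t^+$ and $J_t^-$. For each $j$ with $\pm u_j>0$, let $J_t^\pm=j$ with probability $2\delta\nu_jp_j(X_t)$. Otherwise let $J^\pm_t=0$, and set $u_0=0$. This is well defined for large $T$. The centered jumps $A_t^\pm=u_{J_t^\pm}-Eu_{J_t^\pm}$ satisfy
\[
 E[A_t^++A_t^-\mid X]=2\delta g(X_t),\qquad\operatorname{Var}(A^\pm_t\mid X)\le C\delta .
\]
With $\kappa=(M-\max_j|u_j|)/2$, define two mean sequences by
\[
 (U_t^0,U_t^1)=
 \begin{cases}
 (\lmu+\kappa+A_t^+,\ \lmu+\kappa-A_t^-),&t\text{ odd},\\
 (\umu-\kappa+A_t^-,\ \umu-\kappa-A_t^+),&t\text{ even}.
 \end{cases}
\]
Both lie in $[\lmu,\umu]$ for large $T$, and $E[U^0_t-U^1_t\mid X]=2\delta g(X_t)$. Under hypothesis $k\in\{0,1\}$, take the coefficient $(2k-1)\delta v$, the mean $U^k$, and the errors
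\begin{equation}\label{eq:swap}
 \varepsilon^k_t=U_t^{1-k}-E[U_t^{1-k}\mid X]+sZ_t .
\end{equation}
So the jumps in the mean under one hypothesis belong to the error under the other. The two responses are identical, because
\[
 -\delta g(X_t)-E[U_t^1\mid X]=\delta g(X_t)-E[U_t^0\mid X].
\]

Fix $k$. Apply Lemma~\ref{lem:cover} to $U^k$, with $J=(J_t)$ the labels that enter $U^k$. Put $A_t=U_t^k-EU_t^k$. As reference laws take the true laws of $J$ and of $X$, and $\cN(EU_t^k,s^2)$ for $U^k_t+sZ_t$. The density of $X_t$ given $J_t=j$ is $p_j$ for $j\ge1$. For $j=0$ it is a function $p_0=1+O(\delta)$, depending on the sign of the label, with $E[p_0\log p_0]=O(\delta^2)$. Thus
\[
 \imath=\sum_{t=1}^T\Big\{\log p_{J_t}(X_t)+\frac{A_tZ_t}{s}+\frac{A_t^2}{2s^2}\Big\}.
\]
The terms are independent, with bounded variances. Two consecutive times use one label of each sign. Their means therefore add up to at most
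\[
 2\delta\sum_j\nu_j\Big\{E[p_j\log p_j]+\frac{u_j^2}{2s^2}\Big\}+O(\delta^2)
 \le\frac{2\delta(1+\epsilon)}{s^2}+O(\delta^2).
\]
So the lemma applies with $H'=H(1+2\epsilon)/(1+3\epsilon)$, and it replaces $U^k$ by some $\eta^k$ with at most $e^H/2$ values.

Given $X$, continue to draw the errors \eqref{eq:swap} independently of the mean. The data are obtained from $(X,\eta^k+sZ)$ by the same Markov kernel as they were from $(X,U^k+sZ)$, so their law changes by $o(1)$. Given $(X,\eta^k)$, the errors are independent, and each has the form required in Lemma~\ref{lem:embed} for large $T$. Hence both laws are generated by scenarios, for a common list of size at most $e^H$. The two-point bound gives $\liminf R_T(H)/h\ge s^2\Gamma(a)/(1+3\epsilon)$. Let $\epsilon\to0$ and $s\to1$.

\medskip\noindent\emph{Part (i).}
The upper bound follows from Theorem~\ref{th:pls} if $H\le c_0T$, and from $R_T(H)\le b|a|$ otherwise. Put $R=R_T(H)$ and $m=\min(H/T,1)$. By \eqref{eq:vt}, it remains to exclude $R/m\to0$ along a subsequence. In that case $h'=\sqrt{Rm}$ satisfies $R\ll h'\ll m$, so $h'\to0$ and $h'\sqrt T\to\infty$. Monotonicity in $H$ and part (iii) give $R\ge R_T(Th')\ge(|a|-o(1))h'$, a contradiction. \qed

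\subsection{Proof of Theorem~\ref{th:positive}}\label{pf:positive}

\noindent(i) \emph{Lower bound.}
Let $0<\delta<e^h-1$, and let $W_t\sim\cN(0,\delta)$ be i.i.d.\ and independent of $X$. For $\beta=\pm\delta$ put $U_t=W_t\mp\delta X_t$. The response is $W_t+Z_t$ for both signs, and
\[
 I(U_t;X_t,U_t+Z_t)=\tfrac12\log\frac{\delta+\delta^2}{\delta}+\tfrac12\log(1+\delta)=\log(1+\delta)<h .
\]
The law of large numbers, Lemma~\ref{lem:cover} and the two-point bound give $\liminf R_T(hT)\ge\delta$.

\medskip\noindent(ii) \emph{Reduction to a test.}
Fix $\delta$ with $e^h-1<\delta\le1/2$. We shall show that $\beta\in[\delta,1]$ can be tested against $\beta\in[-1,-\delta]$ with error probability $o(1)$, uniformly over lists and scenarios.

This suffices. Divide $[-b,b]$ into finitely many cells of length at most $\epsilon\le1/2$. Consider two cells separated by a gap of length $2\delta'\ge2\delta$. Subtract $X$ times the midpoint of the gap from $Y$, add noise to raise the standard deviation to $\delta'/\delta$, and divide by $\delta'/\delta$. The test then distinguishes the two cells. Keep the cells that win all their tests. The true cell is kept with probability $1-o(1)$, and any two kept cells are less than $2\delta$ apart. With probability $1-o(1)$, the midpoint of their convex hull is therefore within $\delta+\epsilon$ of $\beta$. As the loss is bounded, $\limsup R_T(hT)\le\delta+\epsilon$.

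By the minimax theorem we may fix a prior with $\delta\le|\beta|\le1$ and try to recover $k=\operatorname{sign}\beta$. Moving $\beta$ by at most $1/T$ changes the law of the data by $O(T^{-1/2})$ in total variation. So we may assume that $(\beta,\eta)$ takes at most $e^{H_1}$ values, where $H_1=hT+O(\log T)$.

\medskip\noindent(iii) \emph{Revealing the data gradually.}
For $0\le s<1$ define
\[
 v_s=\frac{1-s}{(1+\delta s)^2},\quad \alpha_s^2=\frac{d}{ds}\frac1{v_s},\quad
 p_s=\frac{1+\delta s}{1+\delta},\quad r_s=\frac{1-s}{1+\delta},\quad w_s=\frac{1+\delta s}{1-s}.
\]
We have $\alpha_s^2=(1+\delta s)(1+2\delta-\delta s)/(1-s)^2$, and direct calculation gives
\begin{equation}\label{eq:id}
 \alpha^2r^2+p^2=2p,\qquad \alpha^2r-\delta p=w,\qquad (1-s)\alpha^2+1/v=2(1+\delta)w .
\end{equation}
Choose $\tau\in(0,1)$ with $\log(1+\delta\tau)-4v_\tau>h$. All processes below are considered on $[0,\tau]$.

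Let $W=\beta X+\eta\in\R^T$. By adding an independent Brownian bridge to $sY$, we may observe $Y(s)=sW+B_s$, where $B$ is now a $T$-dimensional Brownian motion independent of $(\beta,X,\eta)$. Put $\bar W_s=E[W\mid X,Y(u),u\le s]$. The innovation $\bar B_s=Y(s)-\int_0^s\bar W_u\,du$ is a Brownian motion independent of $X$. With a further independent Brownian motion $B'$, define
\[
 dS^1=\alpha X\,ds+dB',\qquad dS^2=dY(s)+\bar W\,ds=2\bar W\,ds+d\bar B .
\]
Given $X$, the vector $W$ takes finitely many values, so $\bar W_s$ is a bounded Lipschitz function of $Y(s)$. Hence $Y(\cdot)$ and $\bar W$ are nonanticipating functionals of $(X,S^2)$, and Appendix~\ref{ssec:facts} applies to $S=(S^1,S^2)$ with $\xi=X$.

Let $\cG_s$ be the filtration of $S$, and let a hat denote conditional expectation given $\cG_s$. Put
\[
 \tilde X=X-\hat X,\qquad G=\bar W-\hat W,\qquad Q=W-\bar W .
\]
The innovations of $S$ form a $\cG_s$-Brownian motion $(N^1,N^2)$, with
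\[
 dN^1=\alpha\tilde X\,ds+dB',\qquad dN^2=2G\,ds+d\bar B=(2G+Q)\,ds+dB .
\]
Our test is the sign of the observable quantity $\Theta=\int_0^\tau\alpha^2r\ip{G}{\tilde X}\,ds$.

We record three bounds. Formula \eqref{eq:lik} for $Y(\cdot)$ given $X$ yields $E\int_0^\tau|Q|^2ds\le2H_1$. The error $X^\circ_s=X-E[X\mid S^1_{[0,s]}]$ has independent $\cN(0,v_s)$ coordinates, and $\tilde X_s=X_s^\circ-E[X_s^\circ\mid\cG_s]$. Since $|X^\circ_\tau|^2/T\to v_\tau$ in $L^1$, it follows that
\begin{equation}\label{eq:Xb}
 E|\tilde X_s|^2\le Tv_s,\qquad|\tilde X_\tau|^2\le4Tv_\tau+o_P(T).
\end{equation}

\noindent(iv) \emph{The entropy budget.}
For each possible value $(\beta',c)$ of $(\beta,\eta)$, put $D=c-\hat W+\beta'\hat X$ and
\[
 L(\beta',c)=\int_0^\tau\ip{D}{p\,dN^2-\operatorname{sign}(\beta')\,\alpha r\,dN^1}-\int_0^\tau p|D|^2ds .
\]
The first identity in \eqref{eq:id} gives $Ee^{L(\beta',c)}\le1$. Hence $L=L(\beta,\eta)$ satisfies $EL\le H_1$ and $L\le H_1+O_P(1)$.

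At the true value, $D=Q+G-\beta\tilde X$. In terms of $B$ and $B'$, the drift of $L$ is
\[
 \ip{Q+G-\beta\tilde X}{\,pG-(k\alpha^2r-p\beta)\tilde X}.
\]
Since $Q\,ds=d\bar B-dB$ and $G,\tilde X$ are adapted to the observations, the terms containing $Q$ integrate to bounded multiples of stochastic integrals. The coefficient of $|\tilde X|^2$ is
\[
 |\beta|(\alpha^2r-p|\beta|)=\delta w+(|\beta|-\delta)(w-p|\beta|)\ge\delta w,
\]
because $w\ge1\ge p|\beta|$. Therefore
\begin{equation}\label{eq:L}
 L\ge\int_0^\tau\big(p|G|^2+\delta w|\tilde X|^2\big)ds-k\Theta+\Delta,\qquad E\Delta^2\le C(T+\mathsf g),
\end{equation}
where $\mathsf g=E\int_0^\tau|G|^2ds<\infty$. Taking expectations gives $\frac23\mathsf g\le H_1+C\sqrt{T\mathsf g}+C\sqrt{T+\mathsf g}$. So $\mathsf g=O(T)$ and $\Delta=O_P(\sqrt T)$.

\medskip\noindent(v) \emph{The entropy of the design.}
Let $\pi_s$ be the conditional density of $X$ given $\cG_s$. By \eqref{eq:lik},
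\[
 2\log\frac{\pi_s(X)}{\pi_0(X)}=\int_0^s\big(\alpha^2|\tilde X|^2+4|G|^2\big)du+O_{L^1}(\sqrt T),
\]
uniformly in $s\le\tau$. Let $\pi'_s$ be the normal density with mean $\hat X_s$ and covariance $v_s$ times the identity. Since $E[\pi_s'(X)/\pi_s(X)]\le1$, the left side is at least
\[
 2\log\frac{\pi'_s(X)}{\pi_0(X)}-O_{L^1}(1)=-T\log v_s-\frac{|\tilde X_s|^2}{v_s}+T-O_{L^1}(\sqrt T).
\]
Put $e_s=|\tilde X_s|^2-Tv_s$. As $\int_0^s\alpha^2v\,du=-\log v_s$, we obtain
\[
 \int_0^s\big(\alpha^2e+4|G|^2\big)du+\frac{e_s}{v_s}\ge-O_{L^1}(\sqrt T).
\]
Integrate this over $s\in[0,\tau]$, add $1-\tau$ times its value at $\tau$, and multiply by $\delta/(2+2\delta)$. The third identity in \eqref{eq:id} gives
\[
 \int_0^\tau\Big(\delta we+\frac{2\delta(1-s)}{1+\delta}|G|^2\Big)ds
 \ge-\frac{\delta(1+\delta\tau)^2}{2+2\delta}\,e_\tau-O_P(\sqrt T)\ge-|\tilde X_\tau|^2-O_P(\sqrt T).
\]
Because $\delta\le1/2$, the coefficient of $|G|^2$ is at most $p$. This step is the source of the restriction on $h$. Also $\int_0^\tau\delta wv\,ds=\log(1+\delta\tau)$. Combining this with \eqref{eq:Xb}, \eqref{eq:L} and $L\le H_1+O_P(1)$, we conclude that
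\[
 k\Theta\ge T\{\log(1+\delta\tau)-4v_\tau-h\}-o_P(T).
\]
By the choice of $\tau$, the sign of $\Theta$ equals $k$ with probability tending to one. This holds along every sequence of lists and priors, as required in (ii). \qed

\begin{thebibliography}{99}\small

\bibitem{BC} A. R. Barron and T. M. Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37 (1991).

\bibitem{Bass} R. F. Bass. Skorokhod imbedding via stochastic integrals. \emph{S\'eminaire de Probabilit\'es XVII}, Springer, 1983.

\bibitem{BK} D. Berend and A. Kontorovich. On the concentration of the missing mass. \emph{Electron. Commun. Probab.} 18 (2013).

\bibitem{BG} S. G. Bobkov and F. G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 163 (1999).

\bibitem{CG} T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45 (2017).

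\bibitem{CJ} T. T. Cai and J. Jin. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.} 38 (2010).

\bibitem{Cuff} P. Cuff. Distributed channel synthesis. \emph{IEEE Trans. Inform. Theory} 59 (2013).

\bibitem{Eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23 (2013).

\bibitem{GL} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1 (1995).

\bibitem{Gu} Y. Gu. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541, 2026.

\bibitem{GYCF} Y. Gu, Q. Yin, T. Cai and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.

\bibitem{HS} H. Hu and D. Simchi-Levi. Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997, 2026.

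\bibitem{Huber} P. J. Huber. Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35 (1964).

\bibitem{JWK} Z. Jiang, L. Wei and M. Kocaoglu. Approximate causal effect identification under weak confounding. arXiv:2306.13242, 2023.

\bibitem{KS} M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. \emph{Proc. 14th Conference on Uncertainty in Artificial Intelligence}, 1998.

\bibitem{LY} X. Li and S. Yang. Robust linear regression under latent group heterogeneity. arXiv:2604.24534, 2026.

\bibitem{Lin17} L. Lin, P. Dong, Y. Song and L. Zhu. Upper expectation parametric regression. \emph{Statist. Sinica} 27 (2017).

\bibitem{Lin16} L. Lin, Y. Shi, X. Wang and S. Yang. $k$-sample upper expectation linear regression: modeling, identifiability, estimation and prediction. \emph{J. Statist. Plann. Inference} 170 (2016).

\bibitem{LS} R. S. Liptser and A. N. Shiryaev. \emph{Statistics of Random Processes I, II}, second edition. Springer, 2001.

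\bibitem{Peng} S. Peng. \emph{Nonlinear Expectations and Stochastic Calculus under Uncertainty}. Springer, 2019.

\bibitem{Sion} M. Sion. On general minimax theorems. \emph{Pacific J. Math.} 8 (1958).

\bibitem{Wyner} A. D. Wyner. The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory} 21 (1975).

\bibitem{YY} S. Yang and J. Yao. Linear regression under model uncertainty. arXiv:2108.02140, 2021.

\end{thebibliography}

\end{document}
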